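# Exact One-Atom Asymptotics for the Gaussian Mixture NPMLE at and Beyond the Critical Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

How likely is the Gaussian mixture NPMLE to report one component when the data do come from one Gaussian? For i.i.d. $\mathcal N(0,1-\varepsilon_n)$ observations and unit-variance components, this probability is known to converge to a curve $p(r)$ when $\varepsilon_n=n^{-r+o(1)}$. The curve vanishes for $r\ge1/4$, so it gives no rate in that range, which includes the correctly specified model. We find the probability up to a factor $1+o(1)$ in every regime of variance inflation where it tends to zero.

At $\varepsilon_n=0$ it is asymptotic to a constant times $(\log n)^{-3/16}e^{-b\sqrt{2\log n}}$, where $b$ is a Gaussian persistence exponent. The transition at $r=1/4$ has a window of width $(\log n)^{-1/2}$, in which the probability has order $(\log n)^{-3/16}$. A second transition occurs at $r=1/2$. We identify both transition profiles. We also prove $p(r)\sim A(1/4-r)^{3/8}$, a form previously suggested by simulation.

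## 1 Introduction

If a sample is drawn from one Gaussian, how often does nonparametric maximum likelihood say so? Let $Z_1,\dots,Z_n$ be i.i.d. $\mathcal N(0,1)$, let $\varepsilon<1$, and observe $\sqrt{1-\varepsilon}\,Z_i$. The NPMLE is the mixing distribution that maximizes the likelihood among all location mixtures of unit-variance Gaussians. It is unique [LR93]. Write
$$p_n(\varepsilon)=\mathbb P\{\text{the NPMLE has exactly one atom}\}.$$

Our starting point is the main theorem of [Var26]. By Theorem 1.1 and Proposition 1.2 of that paper,
$$p_n(n^{-r_n})\to p(r)\qquad\text{if }0<r_n\to r\in[0,\infty].\tag{1.1}$$
The function $p$ is continuous, positive on $[0,1/4)$ and zero on $[1/4,\infty]$. It satisfies $p(r)=(1/4-r)^{3/8+o(1)}$ as $r\uparrow1/4$. We replace the limit zero in (1.1) by an asymptotic equivalent.

Let $G$ and $H$ be the centered stationary Gaussian processes with covariances $e^{-t^2/2}$ and $\operatorname{sech}(t/2)$. Their persistence exponents are
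$$b=-\lim_{T\to\infty}\frac{\log\mathbb P\{G\le0\text{ on }[0,T]\}}T,\qquad \frac3{16}=-\lim_{T\to\infty}\frac{\log\mathbb P\{H\le0\text{ on }[0,T]\}}T.\tag{1.2}$$
The first limit lies in $(0,\infty)$ [DM15, CP19]. The second is evaluated in [FTZ22]; see [Var26, Lemma 4.2] for the normalization. Put
$$\ell=\sqrt{2\log n},\qquad\text{and, when }\varepsilon_n=n^{-r_n}>0,\qquad x_n=(1/4-r_n)\,\ell .$$

**Theorem 1.1.** *There are constants $A,B\in(0,\infty)$ and functions $\Psi,\Xi:\mathbb R\to(0,\infty)$ with the following properties.*

*(i) If $r_n\to1/4$ and $x_n\to+\infty$, then*
$$p_n(\varepsilon_n)\sim A\,(1/4-r_n)^{3/8}.$$

*(ii) If $x_n\to x\in\mathbb R$, then*
$$p_n(\varepsilon_n)\sim\Psi(x)\,\ell^{-3/8}.$$

*(iii) If $x_n\to-\infty$ and $\sqrt n\,\varepsilon_n\to\infty$, then*
$$p_n(\varepsilon_n)\sim B\,\ell^{-3/8}\exp\Big\{-b\ell+2b\sqrt{\log(n\varepsilon_n^2)}\Big\}.$$

*(iv) If $\sqrt n\,\varepsilon_n\to\alpha\in\mathbb R$, then*
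$$p_n(\varepsilon_n)\sim\Xi(\alpha)\,\ell^{-3/8}e^{-b\ell}.$$

Every sequence $\varepsilon_n\in[0,1)$ has a subsequence that satisfies one of (i)–(iv) or has a positive limit in (1.1). The list is therefore exhaustive. Case (iv) also allows a slightly understated component variance. For the correctly specified model it gives
$$p_n(0)\sim\Xi(0)\,(2\log n)^{-3/16}e^{-b\sqrt{2\log n}}.$$
For fixed $r\ge1/4$, the theorem shows that $-\ell^{-1}\log p_n(n^{-r})\to b\{1-2\sqrt{(1/2-r)_+}\}$. This exhibits the second transition, at $r=1/2$.

Neighboring regimes match. As a result, the $o(1)$ in the endpoint exponent of $p$ can be removed.

**Proposition 1.2.** *As $r\uparrow1/4$,*
$$p(r)\sim A(1/4-r)^{3/8}.$$
*Moreover, $p_n(n^{-r_n})/p(r_n)\to1$ whenever $r_n>0$ and $x_n\to+\infty$. The functions $\Psi$ and $\Xi$ are continuous, and as $x,\alpha\to+\infty$,*
$$\Psi(x)\sim Ax^{3/8},\qquad\Psi(-x)\sim Be^{-2bx},\qquad\Xi(\alpha)\sim Be^{2b\sqrt{2\log\alpha}}.$$

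The simulation in [Var26, Figure 1] suggests $A\approx0.79$. We do not obtain closed forms for $A$, $B$ or $b$.

The sample extremes enter only through $A$, and the remaining factors are Gaussian. Let $M=\bar\Phi/\phi$ be Mills' ratio, where $\phi$ and $\bar\Phi=1-\Phi$ are the standard normal density and tail. Let $Y$ and $V$ be the centered Gaussian processes on $\mathbb R$ with covariances
$$\rho_Y(x,x')=\frac{M(x+x')}{\sqrt{M(2x)M(2x')}},\qquad\mathbb EV_tV_{t'}=\frac{e^{tt'}-1-tt'}{(tt')^2}.$$

**Proposition 1.3.** *For all $x,\alpha\in\mathbb R$,*
$$\Psi(x)=A\lim_{s\to\infty}\frac{\mathbb P\{Y\le0\text{ on }[x,s]\}^2}{\mathbb P\{H\le0\text{ on }[0,\log s]\}^2},\qquad\Xi(\alpha)=B\lim_{T\to\infty}\frac{\mathbb P\{V\le\alpha/2\text{ on }[-T,T]\}}{\mathbb P\{G\le0\text{ on }[0,T]\}^2}.$$

Here is the picture behind these formulas. A one-atom fit requires a score field, indexed by a shift $t$, to stay below a barrier. The normalized field resembles $V$ for bounded $t$ and $G$ until $|t|\approx\ell/2$. It then passes through $Y$, follows $H$ for a logarithmic time of about $\log\ell$, and ends in the Poisson field of [Var26]. On each side, the two stationary stretches cost $e^{-b\ell/2}$ and $\ell^{-3/16}$. Variance inflation removes the constraint on a central interval, and the four regimes correspond to the possible positions of its endpoints. The proof joins these pieces with relative error $o(1)$.

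### 1.1 Preliminaries

We fix notation, state the classical results that we use, and reduce the one-atom event to an inequality that is linear in the empirical measure.

#### 1.1.1 Notation

The positive constants $c,C$ may differ at each occurrence, and estimates involving $n$ are asserted for large $n$. Gaussian processes are centered and have continuous paths. A *barrier* is a continuous real function. For a function $\psi$ on a subset of the line, put
$$\|\psi\|=\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}|\psi|,$$
with suprema taken over its domain. We write $\|\cdot\|_2$ for the norm of $L^2(\phi)$.

In each case of Theorem 1.1, let $\pi_n$ be the right side without its prefactor $A$, $\Psi(x)$, $B$ or $\Xi(\alpha)$. Then $\pi_n\ge e^{-C\ell}$, so $n^{-c}=o(\pi_n)$. We call an event *negligible* if its probability is at most $n^{-c}$.

#### 1.1.2 Classical tools

*Slepian's inequality* [Sle62]. If two Gaussian processes have equal variances, the one with larger covariances is at least as likely to stay below any given barrier. In particular, nonnegative covariances imply
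$$\mathbb P\{X\le a\text{ on }J\cup J'\}\ge\mathbb P\{X\le a\text{ on }J\}\,\mathbb P\{X\le a\text{ on }J'\}.\tag{1.3}$$

*The Cameron–Martin formula.* If $\xi$ is jointly Gaussian with $X$ and $h(t)=\mathbb E\xi X_t$, then
$$\mathbb P\{X\le a+h\}=\mathbb E\big[e^{-\xi-\mathbb E\xi^2/2};\,X\le a\big].\tag{1.4}$$

*Log-concavity.* The map $a\mapsto\log\mathbb P\{X\le a\}$ is concave [Pré73]. Let $\mu$ be the conditional law given $\{X\le a\}$. Let $\xi$ be a centered vector, jointly Gaussian with $X$, with covariance $\Gamma$. The inequalities of Hargé [Hrg04, Theorem 1.1] and Brascamp–Lieb [BL76, Theorem 4.1] give
$$\mathbb E_\mu\psi(\xi-\mathbb E_\mu\xi)\le\mathbb E\psi(\xi)\qquad\text{for convex }\psi,\tag{1.5}$$
$$\operatorname{Var}_\mu\psi(\xi)\le\mathbb E_\mu\langle\nabla\psi(\xi),\Gamma\nabla\psi(\xi)\rangle\qquad\text{for smooth }\psi.\tag{1.6}$$
Our test functions and their gradients grow at most exponentially. These finite-dimensional results therefore extend to continuous processes by approximating the index set.

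*The KMT coupling* [KMT75], [EK86, Chapter 7, Corollary 5.3]. For $T\ge2$, a unit-rate Poisson process $\Pi$ and a Brownian motion $W$ can be coupled so that
$$\mathbb P\Big\{\sup_{y\le T}|\Pi(y)-y-W(y)|>C\log T+u\Big\}\le Ce^{-cu}\qquad(u>0).\tag{1.7}$$

*The ballot theorem* [Tak67]. For $m\ge1$,
$$\mathbb P\{\Pi(y)\le y\text{ for all }y\le m\}=\mathbb E(1-\Pi(m)/m)_+\ge cm^{-1/2}.\tag{1.8}$$

#### 1.1.3 A linear one-atom criterion

Set
$$q_t(z)=e^{tz-t^2/2},\qquad f_t(z)=\frac{q_t(z)-1-tz}{t^2},\qquad t_*=\frac{5\ell}4,$$
with $f_0(z)=(z^2-1)/2$. Then $\int f_t\phi=0$ and $\int f_tf_{t'}\phi=\mathbb EV_tV_{t'}>0$. Define
$$\tilde p_n(\varepsilon)=\mathbb P\Big\{\sum_{i=1}^nf_t(Z_i)\le\frac{n\varepsilon}2\text{ for all }|t|\le t_*\Big\}.$$

**Lemma 1.4.** *Let $|\varepsilon|\le n^{-1/5}$ and $\varepsilon^\pm=\varepsilon\pm C(\varepsilon^2\ell^2+n^{-9/10})$, with $C$ large. Then*
$$\tilde p_n(\varepsilon^-)-n^{-c}\le p_n(\varepsilon)\le\tilde p_n(\varepsilon^+)+n^{-c}.$$

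*Proof.* By Lindsay's criterion ([Lin83]; see [Var26, Lemma 1.5]), the NPMLE has one atom exactly when
$$\frac1n\sum_i\exp\Big\{t(Z_i-\bar Z)-\frac{t^2}{2(1-\varepsilon)}\Big\}\le1\qquad\text{for all }t\in\mathbb R.$$
Outside a negligible event, $\max_i|Z_i|\le6\ell/5$ and $|\bar Z|\le n^{-9/20}$. Each summand then decreases in $|t|$ beyond $t_*$, so only $|t|\le t_*$ matters. Put $\kappa=\varepsilon/\{2(1-\varepsilon)\}$ and $u=\kappa t^2+t\bar Z$. For $t\ne0$, the criterion rearranges to
$$\frac1n\sum_if_t(Z_i)\le\kappa+\frac{e^u-1-u}{t^2}=\frac\varepsilon2+O(\varepsilon^2\ell^2+n^{-9/10}).$$
Continuity covers $t=0$. □

### 1.2 Related literature

The closest work is [Var26]. Besides (1.1), it introduced the Poisson description of the sample edges and used the KMT coupling to link that description to $H$. We use both ideas. The question of how many atoms are fitted to a Gaussian sample was raised by Polyanskiy and Wu, who proved an $O(\log n)$ upper bound [PW20]. For means restricted to a fixed cube, Han, Shen and Wu show that the count is tight under any finite mixture [HSW26], building on [ZV26]. Our estimator is unrestricted, and the decay in Theorem 1.1 comes from shifts of order $\sqrt{\log n}$.

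The approximation of the normalized score by $G$ underlies the classical analysis of the mixture likelihood ratio [Har85, BC93, LS04]. Those papers study the typical maximum of the score, whereas we need the rare event that it never exceeds a low barrier. The exponent $b$ also governs the probability that a Weyl polynomial has no real zero [SM08, DM15, CP19].

Adding small independent noises before applying Slepian's inequality is a device from [DPSZ02, DM15], where it yields continuity of persistence exponents. Continuity in the level is proved in [FFM25]. Decoupling at the price of a small barrier shift is the subject of [Mui23]. Constant prefactors are known for $H$ from its Pfaffian structure [FTZ22], and [FBM26] treats sharp persistence for fractional Brownian motion. Our field is nonstationary and has a random barrier, so we prove the relative estimates we need in Section 2.

## 2 Gaussian Persistence with Small Relative Error

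This section provides the Gaussian input for Theorem 1.1. We first show that local changes of barrier or covariance have a cost independent of the length of the interval. We then factor persistence probabilities over overlapping intervals, and apply this to processes built from several stationary stretches.

Fix $K\ge1$. A Gaussian process on a subset of $\mathbb R$ is *$K$-regular* if its covariance satisfies
$$\rho(t,t)=1,\qquad1-\rho(s,t)\le\tfrac12K^2(s-t)^2,\qquad0\le\rho(s,t)\le Ke^{-|s-t|/K}.$$
Constants in this section may depend on $K$. For compact $J$, put
$$F_J(a)=\log\mathbb P\{X\le a\text{ on }J\}.$$
For every interval $J$ and every $L\ge1$,
$$\mathbb E\sup_J|X|\le C(1+|J|),\qquad F_J(-L)\ge-C_L(1+|J|).\tag{2.1}$$
Indeed, by Dudley's bound the expected oscillation on an interval of length $h\le1$ is at most $Ch$. This gives the first estimate. For small $h$ it also gives probability at least $\Phi(-L-1)-Ch>0$ of staying below $-L$ on that interval. The second estimate then follows from (1.3).

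### 2.1 Changing the barrier and the covariance

If persistence were very sensitive to the barrier on a short interval, the conditioned process would lie far below the barrier there. The barrier could then be lowered cheaply, which is a contradiction.

**Lemma 2.1.** *Let $X$ be $K$-regular, and let $a,a'\ge-L$ on $J$, where $L\ge1$. Then*
$$|F_J(a)-F_J(a')|\le CL\|a-a'\|.\tag{2.2}$$
*Moreover, for every index $t$,*
$$\mathbb E[e^{-X_t}\mid X\le a\text{ on }J]\le e^{CL}.\tag{2.3}$$

*Proof.* By approximation we may take $J$ finite. Divide each $[j,j+1)$ into $\lceil K\rceil$ equal blocks. All covariances are nonnegative, those within a block $\mathcal B$ are at least $1/2$, and $\mathbb E\max_{\mathcal B}|X|\le C_0$. The proof of (2.2) uses only these three facts. After adding arbitrarily small i.i.d. noise, we may thus assume that $X$ is nondegenerate and $F=F_J$ is smooth.

Put $\nu_s=\partial F/\partial a_s\ge0$ and $\nu(\mathcal B)=\sum_{s\in\mathcal B}\nu_s$. Let $\mu$ be the conditional law given $\{X\le a\}$. Differentiating (1.4), with $\xi=uX_t$, at $u=0$ gives
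$$-\mathbb E_\mu X_t=\sum_s\rho(s,t)\nu_s\ge\tfrac12\nu(\mathcal B)\qquad(t\in\mathcal B).$$
By (1.5) and Markov's inequality, $\max_{\mathcal B}X\le2C_0-\nu(\mathcal B)/2$ with $\mu$-probability at least $1/2$.

Suppose that $\nu(\mathcal B)\ge4C_0+2L+2$. Then $F(a-\mathbf 1_{\mathcal B})\ge F(a)-\log2$. Concavity gives $F(a-\mathbf 1_{\mathcal B})\le F(a)-\nu(\mathcal B)$, so $\nu(\mathcal B)\le\log2$, a contradiction. Hence $\nu(\mathcal B)\le CL$ at every barrier bounded below by $-L$. Integrating along the segment from $a$ to $a'$ proves (2.2).

By (1.4), the left side of (2.3) equals $\exp\{\frac12+F_J(a+\rho(\cdot,t))-F_J(a)\}$. Since $\|\rho(\cdot,t)\|\le C$, the bound follows from (2.2). □

Slepian's inequality converts a change of covariance into a random change of barrier.

**Lemma 2.2.** *Let $X,X'$ be $K$-regular on the same compact set, let $a,a'\ge-L$, and put $d(t)=\sup_s|\rho(s,t)-\rho'(s,t)|$. For every $\eta>0$ there is $\delta=\delta(K,L,\eta)>0$ such that*
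$$\|d^{1/4}\|+\|a-a'\|\le\delta\quad\Longrightarrow\quad\big|\log\mathbb P\{X\le a\}-\log\mathbb P\{X'\le a'\}\big|\le\eta.$$

*Proof.* The quantity $|\rho-\rho'|^{1/2}(s,t)$ is at most $d(s)^{1/4}d(t)^{1/4}$. By regularity it is also at most $K\min\{1,|s-t|\}$. With $\beta=\sqrt K\,d^{1/4}$, we get
$$|\rho-\rho'|(s,t)\le\beta(s)\beta(t)\min\{1,|s-t|\}.$$
Take a standard normal $\xi$ and a Gaussian process $U$ with covariance $(1-|s-t|)_+$, both independent of $X$ and $X'$. The processes $X+\beta\xi$ and $X'+\beta U$ have equal variances, and the first has larger covariances. Slepian's inequality and (2.2) give
$$\mathbb P\{X'+\beta U\le a\}\le\mathbb P\{X+\beta\xi\le a\}\le\mathbb P\{X\le a\}\,\mathbb Ee^{CL\delta|\xi|}.$$
Since $\mathbb E\|\beta U\|\le C\delta$, we have $\|\beta U\|\le\sqrt\delta$ with probability at least $1-C\sqrt\delta$. By (2.2), the left side is therefore at least $(1-C\sqrt\delta)e^{-CL\sqrt\delta}\,\mathbb P\{X'\le a'\}$. Exchanging the two processes finishes the proof. □

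Suppose that $J$ and $J'$ lie on opposite sides of a gap of length $T\ge2$. Replacing the two restrictions of $X$ by independent copies preserves regularity and gives $\|d^{1/4}\|\le Ce^{-T/(4K)}$. Hence
$$F_{J\cup J'}(a)=F_J(a)+F_{J'}(a)+o_T(1).\tag{2.4}$$
Here $o_T(1)\to0$ as $T\to\infty$, uniformly over such sets, $K$-regular processes and barriers $a\ge-L$.

### 2.2 Factorization over an overlap

We next allow the two sets to overlap. Raising the barrier on a window creates a gap. We raise it on two windows whose effects are almost additive.

**Proposition 2.3.** *Let $X$ be $K$-regular, $a\ge-L$, and $s_1\le s_2<s_3\le s_4$. Put*
$$\Delta(a)=F_{[s_1,s_4]}(a)+F_{[s_2,s_3]}(a)-F_{[s_1,s_3]}(a)-F_{[s_2,s_4]}(a).$$
*For every $\eta>0$ there is $T_0=T_0(K,L,\eta)$ such that $|\Delta(a)|\le\eta$ whenever $s_3-s_2\ge T_0$.*

*Proof.* Let $a'\ge-L$ be a barrier with $a'\ge R$ on a window $J\subset[s_2,s_3]$ of length $T$. By (1.3), deleting the interior of $J$ changes each term of $\Delta(a')$ by at most $-\log\mathbb P\{\sup_JX\le R\}$. After the deletion, (2.4) splits each term into a left and a right part, and the eight parts cancel. By (2.1), we can choose $T\ge2$ and then $R$ so that every such barrier satisfies
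$$|\Delta(a')|\le\eta/4.\tag{2.5}$$

Fix these values. Constants in the rest of the proof may depend on $T$, $R$ and $L$. Suppose that $[s_2,s_3]$ contains consecutive windows $J_0,\dots,J_N$ of length $T$. Define
$$\xi_j=2K(R+L)\int_{J_j}X_s\,ds,\qquad h_j(t)=\mathbb E\xi_jX_t,\qquad\Gamma_{ij}=\mathbb E\xi_i\xi_j.$$
Regularity gives $h_j\ge0$ everywhere, $h_j\ge R+L$ on $J_j$, and $0\le\Gamma_{ij}\le Ce^{-|i-j|/K}$. Thus (2.5) applies to $a+h_0$, $a+h_j$ and $a+h_0+h_j$.

Let $I$ be one of the four intervals in $\Delta$, and let $\mu$ be the conditional law given $\{X\le a\text{ on }I\}$. Put $\Theta_j=e^{-\xi_j}/\mathbb E_\mu e^{-\xi_j}$. By (1.4),
$$F_I(a+h_0+h_j)-F_I(a+h_0)-F_I(a+h_j)+F_I(a)=\log\{1+\operatorname{Cov}_\mu(\Theta_0,\Theta_j)\}-\Gamma_{0j}.\tag{2.6}$$
Jensen's inequality and (1.5) give $\mathbb E_\mu\Theta_j^2\le e^{2\Gamma_{jj}}\le C$. By (1.6), for all real $u_j$,
$$\operatorname{Var}_\mu\Big(\sum_ju_j\Theta_j\Big)\le\sum_{i,j}u_iu_j\Gamma_{ij}\,\mathbb E_\mu\Theta_i\Theta_j\le C\sum_ju_j^2.$$
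The covariance matrix of $(\Theta_j)$ therefore has operator norm at most $C$, independently of $N$. In particular, $\sum_j\operatorname{Cov}_\mu(\Theta_0,\Theta_j)^2\le C$.

Summing this bound over the four intervals, we find one $j\in\{1,\dots,N\}$ for which all four covariances are $O(N^{-1/2})$. Add the four identities (2.6) with the signs in $\Delta$. The terms $\Gamma_{0j}$ cancel, and we obtain $|\Delta(a)|\le3\eta/4+O(N^{-1/2})$. Now take $N$ large. □

**Corollary 2.4.** *If $X$ is stationary and $K$-regular, there are $\lambda_X\ge0$ and $C_X\in(0,\infty)$ such that $\mathbb P\{X\le0\text{ on }[0,T]\}\sim C_Xe^{-\lambda_XT}$.*

*Proof.* Write $F(T)=F_{[0,T]}(0)$. By (1.3), (2.1) and Fekete's lemma, $F(T)/T$ has a finite limit $-\lambda_X$. Fix $T\ge T_0(K,1,\eta)$ and put $\psi(S)=F(T+S)-F(T)$. Proposition 2.3 gives $|\psi(S+S')-\psi(S)-\psi(S')|\le\eta$ for $S,S'\ge0$. Hence $|\psi(jS)/j-\psi(S)|\le\eta$ for every integer $j\ge1$. Letting $j\to\infty$ gives $|\psi(S)+\lambda_XS|\le\eta$. Thus $F(T)+\lambda_XT$ is Cauchy as $T\to\infty$. □

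### 2.3 Chains of stationary stretches

The next result is the form in which we use factorization. Each long stretch contributes its exponent, and each junction contributes a constant.

**Proposition 2.5.** *For each $n$, let $X^n$ be $K$-regular on $[s_0^n,s_k^n]$, with covariance $\rho^n$ and barrier $a^n\ge-K$. Here $k$ is fixed, and the gaps between the nodes $s_0^n<\dots<s_k^n$ tend to infinity. Let $D(t)$ be the distance from $t$ to the nearest node. Assume the following.*

*(a) There are stationary $K$-regular processes with covariances $\rho_1,\dots,\rho_k$ such that*
$$|\rho^n(s,t)-\rho_i(s-t)|\le Ke^{-\min\{D(s),D(t)\}/K}\qquad(s,t\in[s_{i-1}^n,s_i^n]).$$

*(b) $|a^n(t)|\le Ke^{-D(t)/K}$ whenever $D(t)\ge K$.*

*(c) For each $i$ and $T$, the probability that $X^n\le a^n$ at all indices within distance $T$ of $s_i^n$ has a limit $\mathsf p_i(T)$.*

*Let $\lambda_i,C_i$ be the constants of Corollary 2.4 for $\rho_i$. Then*
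$$\lim_{n\to\infty}\mathbb P\{X^n\le a^n\}\prod_{i=1}^ke^{\lambda_i(s_i^n-s_{i-1}^n)}=\lim_{T\to\infty}\prod_{i=0}^k\mathsf p_i(T)\prod_{i=1}^k\frac{e^{2\lambda_iT}}{C_i},\tag{2.7}$$
*and both limits exist in $(0,\infty)$.*

*Proof.* Write $F[u,u']=F_{[u,u']}(a^n)$. Let $[s,s']$ be the $i$th stretch, with $s'-s\ge2T$, and let $[u,u']\supset[s,s']$. Two applications of Proposition 2.3 give
$$\begin{aligned}F[u,u']={}&F[u,s+T]+F[s'-T,u']+o_T(1)\\&+F[s+\tfrac T2,s'-\tfrac T2]-F[s+\tfrac T2,s+T]-F[s'-T,s'-\tfrac T2].\end{aligned}$$

On $[s+T/2,s'-T/2]$, compare $\rho^n$ with $\rho_i$. The function $d$ of Lemma 2.2 satisfies $d(t)\le Ce^{-cD(t)}$. To see this, use (a) for points within $D(t)/2$ of $t$, and the decay of both covariances for the other points. With (b), we get $\|d^{1/4}\|+\|a^n\|\le Ce^{-cT}$ on this interval. By Lemma 2.2 and Corollary 2.4, the second line of the display equals
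$$-\log C_i-\lambda_i(s'-s-2T)+o_T(1).$$

Cut all $k$ stretches in this way. Only the $k+1$ intervals in (c) remain, and their probabilities have positive limits by (2.1). So the upper and lower limits of the logarithm of the left expression in (2.7) are both within $o_T(1)$ of the logarithm of the right expression at $T$. That logarithm is finite. Letting $T\to\infty$ proves the claim. □

## 3 The Truncated Score Field

This section treats a model in which about $m$ observations in each tail form a Poisson process, and the others are replaced by white noise. We check that its Gaussian part is regular after a time change and bound the influence of the tails. We then apply Proposition 2.5 with the tail points held fixed.

Let $m_n$ be the least power of two exceeding $(\log n)^6$, and let $1\le m\le m_n$ be a power of two. Define $z(y)\ge0$ by $n\bar\Phi(z(y))=y$ for $0<y\le n/2$. Put
$$v=z(m)=\ell+O(\ell^{-1}\log\ell),\qquad\sigma(t)^2=\int_{-v}^vf_t^2\phi,$$
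$$e_t=\frac{f_t}{\sigma(t)},\qquad\chi_t^\pm(y)=\frac{e_t(\pm z(y))}{\sqrt n}.$$
Take Brownian motions $W_\pm$ and unit-rate Poisson processes $\Pi_\pm$, all independent. For $|t|\le t_*$, define the Gaussian part, the edge barrier and the variance barrier by
$$X_t^\circ=\sum_\pm\int_m^{n/2}\chi_t^\pm\,dW_\pm,\qquad g(t)=\sum_\pm\int_0^m\chi_t^\pm\,(dy-d\Pi_\pm),\qquad w(t)=\frac{\sqrt n\,\varepsilon_n}{2\sigma(t)}.$$
In this model, the event defining $\tilde p_n(\varepsilon_n)$ becomes $\{X^\circ\le w+g\}$.

Let $\tau(t)$ be the odd function with
$$\tau(t)=t\quad(0\le t\le v/2),\qquad\tau(t)=\frac v2+\log\Big(1+t-\frac v2\Big)\quad(t\ge v/2).$$
From now on, regularity, interval lengths and the norm $\|\cdot\|$ refer to the time $\tau$. Set
$$\tau_*=\tau(t_*)=\frac v2+\log\frac{3\ell}4+o(1),\qquad\omega(t)=e^{-(\tau_*-|\tau(t)|)/2}.$$
Then $\|\omega\|\le C$, $e^{-\ell}\le\omega\le1$, and $\tau_*-\tau(2v/3)\le C$. Constants are uniform in $m\le m_n$ unless $m$ is said to be fixed.

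### 3.1 Covariance

Truncation can create very small negative correlations. We remove them by adding a little independent noise. Put
$$\Lambda(t)=t^2/2-(t-\ell/2)_+^2,$$
and note that $\Lambda(t)\ge t^2/8$ on $[0,t_*]$.

**Lemma 3.1.** *For $|t|\le t_*$,*
$$\log\sigma(t)=\Lambda(|t|)+O(\log(2+|t|)).\tag{3.1}$$
*There is a $K$-regular process $X$, with $K$ absolute, such that $\sup|X-X^\circ|\le n^{-c}$ outside a negligible event. It is built from $X^\circ$ and an independent noise, and its law is invariant under $t\mapsto-t$. Its covariance $\rho$ converges locally uniformly to the correlation function of $V$, and*
$$|\rho(t,t')-\rho_Y(t-v/2,t'-v/2)|\le Ce^{-ct^2}+n^{-c}\qquad(0\le t\le t'\le t_*).\tag{3.2}$$

*Proof.* Since $f_{-t}(z)=f_t(-z)$, single-index estimates are needed only for $t\ge0$. Write $x=t-v/2$ and
$$N(t)^2=\int_{-\infty}^vq_t^2\phi=e^{t^2}\bar\Phi(2x).$$
The bound $M(u)\asymp e^{u_-^2/2}/(1+u_+)$ gives $\log N(t)=\Lambda(t)+O(\log(2+t))$. In particular, $N(t)\ge ce^{ct^2}$. Also $\int_{-\infty}^vq_tq_{t'}\phi=e^{tt'}\bar\Phi(x+x')$, so the unit vectors $q_t\mathbf 1_{(-\infty,v]}/N(t)$ have inner products exactly $\rho_Y(x,x')$.

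Because $q_t\le1$ on the negative half-line,
$$t^2f_t\mathbf 1_{[-v,v]}=q_t\mathbf 1_{(-\infty,v]}+R_t,\qquad\|R_t\|_2+\|\partial_tR_t\|_2\le C(1+t).\tag{3.3}$$
For bounded $t$ we have $\sigma(t)\asymp1$. Hence $\sigma(t)\asymp N(t)/(1+t^2)$ throughout. This proves (3.1). It also follows from (3.3) that (3.2) holds for the covariance $\rho^\circ$ of $X^\circ$.

We next bound the derivative of $e_t\mathbf 1_{[-v,v]}$ in $L^2(\phi)$. It is bounded for bounded $t$. For any curve $\psi_t$ and any scalar $u$, the derivative of $\psi_t/\|\psi_t\|_2$ has norm at most $\|\partial_t\psi_t-u\psi_t\|_2/\|\psi_t\|_2$. Apply this to (3.3) with $u=\min\{2t,v\}-t$, so that
$$\partial_tq_t-uq_t=(z-\min\{2t,v\})q_t.$$
Under the density $q_t^2\phi/N(t)^2$ on $(-\infty,v]$, the variable $z$ is $\mathcal N(2t,1)$ conditioned to be at most $v$. Its mean square distance from $\min\{2t,v\}$ is at most $C(1+x_+)^{-2}$. The $t$-derivative therefore has norm at most $C/(1+x_+)+Ce^{-ct^2}$. Since $dt/d\tau=1+x_+$,
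$$\|\partial_\tau e_t\mathbf 1_{[-v,v]}\|_2\le C.\tag{3.4}$$

For the decay of correlations, the bound on $M$ gives, for $x\le x'$,
$$\rho_Y(x,x')\le C\begin{cases}e^{-(x-x')^2/2},&x'\le0,\\(1+|x|)e^{-x^2/2}(1+x')^{-1/2},&x<0<x',\\(1+x)^{1/2}(1+x')^{-1/2},&x\ge0.\end{cases}$$
Each bound is at most $Ce^{-|\tau-\tau'|/2}$. For either sign of $t$, we can write
$$e_t(z)=\gamma_t\frac{q_t(z)}{N(|t|)}+O(e^{2|z|-ct^2}),\qquad0\le\gamma_t\le C,$$
with $\gamma_t=0$ for $|t|<1$. Since $\int q_te^{2|z|}\phi\le Ce^{2|t|}$,
$$\rho^\circ(t,t')=\frac{\gamma_t\gamma_{t'}}{N(|t|)N(|t'|)}\int_{-v}^vq_tq_{t'}\phi+O(e^{-c(t^2+t'^2)}).\tag{3.5}$$
For $t,t'\ge0$, the first term is at most $C\rho_Y(x,x')$. For opposite signs, the integral is at most one. Thus $|\rho^\circ|\le Ce^{-c|\tau-\tau'|}$ in all cases.

It remains to arrange positivity. If $\max\{|t|,|t'|\}\ge v/4$, then (3.5) gives $\rho^\circ\ge-n^{-c}$. If $|t|\le v/4$, then $\|q_t\mathbf 1_{|z|>v}\|_2^2\le2e^{t^2}\bar\Phi(v/2)$, and so $\|f_t\mathbf 1_{|z|>v}\|_2\le n^{-c}\|f_t\|_2$. On $[-v/4,v/4]^2$, it follows that $\rho^\circ$ is within $n^{-c}$ of the correlation function of $V$, which is positive. Hence $\rho^\circ\ge-n^{-c_0}$ everywhere, for some $c_0>0$.

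Put $\delta=n^{-c_0/4}$ and
$$X_t=\sqrt{1-\delta^2}\,X_t^\circ+\delta H_{\tau(t)},$$
where $H$ is independent of everything else. The added covariance is at least $\delta^2e^{-\ell}\ge n^{-c_0}$, so $X$ is regular. By (3.4) and Dudley's bound, $\mathbb E\sup|X-X^\circ|\le C\delta\ell$. Finally $|\rho-\rho^\circ|\le2\delta^2$, which gives the remaining assertions. □

The process $Y$ interpolates between $G$ and $H$. For $x,x'\le0$, the definition of $M$ gives
$$\rho_Y(x,x')=e^{-(x-x')^2/2}+O(e^{-\min\{|x|,|x'|\}}).\tag{3.6}$$
For $u\ge0$ we have $(2+u)M(u)=1+O(1/(2+u))$. Hence, for $s,s'\ge0$,
$$\rho_Y(e^s-1,e^{s'}-1)=\operatorname{sech}\frac{s-s'}2+O(e^{-\min\{s,s'\}}).\tag{3.7}$$

### 3.2 Influence of the tails

The effect of an observation of rank about $y$ is bounded by a negative power of $y$ times the summable profile $\omega$.

**Lemma 3.2.** *For $|t|\le t_*$ and both signs,*
$$|\chi_t^\pm(y)|+y|\partial_y\chi_t^\pm(y)|\le C\omega(t)y^{-2/5}\qquad(m/2\le y\le n/2),\tag{3.8}$$
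$$0\le\chi_t^\pm(y)\le C\omega(t)(m/y)^{\max\{|t|,2\}/v}\qquad(0<y\le m).\tag{3.9}$$
*Moreover, $\chi_t^\pm$ is decreasing on $(0,m]$.*

*Proof.* Take $t\ge0$ and $x=t-v/2$. Since $\partial_zf_t=(q_t-1)/t$,
$$|e_t(z)|+v^{-1}|\partial_ze_t(z)|\le C\bar e_t(z),\qquad\bar e_t(z):=\frac{q_t(z)}{N(t)}\mathbf 1_{z\ge0}+e^{2|z|-ct^2}.$$
We claim that, for $|z|\le v$ and $\zeta=v-|z|$,
$$\bar e_t(z)\sqrt{\phi(z)}\le C\sqrt v\,\omega(t)e^{\zeta/4}.\tag{3.10}$$
Note that $\sqrt v\,\omega(t)$ has order $\sqrt{1+x}$ for $x\ge0$, and order $e^{x/2}$ for $x<0$.

For $z\ge0$, the first term of $\bar e_t\sqrt\phi$ equals $e^{-x\zeta-\zeta^2/4}/\sqrt{M(2x)}$. If $x\ge0$, this is at most $C\sqrt{1+x}$. If $x<0$, it is at most $Ce^{-(x+\zeta/2)^2}\le Ce^{x/2+\zeta/4}$. The second term is at most $Ce^{-|z|/4}=Ce^{-v/4+\zeta/4}$, and $x\ge-v/2$. This proves (3.10).

Let $m\le y\le n/2$ and $z=z(y)$. Then $n\phi(z)\asymp(1+z)y$ and $y|z'(y)|\asymp1/(1+z)$. Also $v/(1+z)\le1+\zeta$. By (3.10), the left side of (3.8) is at most
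$$C\omega(t)y^{-1/2}(1+\zeta)^{3/2}e^{\zeta/4}\le C\omega(t)y^{-1/2}e^\zeta.$$
Since $M$ is decreasing, $y/m\ge\phi(z)/\phi(v)\ge e^{v\zeta/2}$. Hence $e^\zeta\le y^{2/v}\le y^{1/10}$, which proves (3.8) for $y\ge m$.

For $y\le m$, the same monotonicity gives $e^{v(z-v)}\le m/y$. Moreover, $\bar e_t(\pm z)\le\bar e_t(\pm v)e^{\max\{t,2\}(z-v)}$. These two bounds prove the rest of (3.8) and the upper bound in (3.9).

The derivative $\partial_zf_t$ has the sign of $z-t/2$. Thus $f_t(z)$ increases with $|z|$ on each side of $[-v,v]$, and $\chi_t^\pm$ is decreasing on $(0,m]$.

To prove positivity, let $|z|\ge v$ and $u=tz\le3z^2/2$. The case $u\le-1$ is immediate. Otherwise we need $u-\log(1+u)\ge u^2/(2z^2)$. For $u\le z^2-1$, this follows from $u-\log(1+u)\ge u^2/\{2(1+u_+)\}$. For larger $u$, the right side is at most $3u/4$, and $\log(1+u)\le u/4$. □

In particular, for every configuration of the Poisson points,
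$$g(t)\le Cm\,\omega(t)\qquad(|t|\le2v/3).\tag{3.11}$$

### 3.3 Persistence with frozen edges

From here through Section 4, fix a sequence $\varepsilon_n$ satisfying one of (i)–(iv). Constants may depend on this sequence. In all four cases, $w\ge-C$.

**Proposition 3.3.** *For fixed $m$ and fixed finite configurations of $\Pi_\pm$ in $(0,m]$, the ratio $\mathbb P\{X\le w+g\}/\pi_n$ has a limit in $(0,\infty)$. The same holds for $\mathbb P\{X\le w\}/\pi_n$ along any sequence $m=m(n)\le m_n$. Consequently, uniformly in $m\le m_n$,*
$$c\pi_n\le\mathbb P\{X\le w\}\le C\pi_n.\tag{3.12}$$

*Proof.* We prove both convergence statements together, reading $g=0$ for the second. Applying the second to maximizing and minimizing choices of $m(n)$ gives (3.12).

*The edge barrier.* For a fixed configuration, (3.9) gives $g\ge-C\omega$. With (3.11), this shows that $|g|\le C\omega$ except within a bounded distance of $\pm\tau_*$.

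At time $\tau_*-s$, the ratio $t/v$ tends to $\theta=\frac12+\frac34e^{-s}$, locally uniformly in $s\ge0$. There
$$\chi_t^+(m)^2\sim\frac1{n\phi(v)M(2t-v)}\to\frac{2\theta-1}m,\qquad v\{z(y)-v\}\to\log\frac my.$$
Hence $\chi_t^+(y)\to\sqrt{(2\theta-1)/m}\,(m/y)^\theta$, while $\chi_t^-(y)\to0$. It follows that
$$g(t)\to\sqrt{\frac{2\theta-1}m}\,\Big\{\int_0^m(m/y)^\theta\,dy-\sum_{y\in\Pi_+\cap(0,m]}(m/y)^\theta\Big\}.$$
For $\theta<1$, we used (3.9) and dominated convergence. For $\theta\ge1$, the limit is $+\infty$ by Fatou's lemma. The limit is continuous into $(-\infty,\infty]$, and the convergence holds along every sequence with $t/v\to\theta$. So for all $R$ and $T$, the function $\min\{g,R\}$ converges uniformly on the last $T$ units of time. The left end is symmetric.

*The variance barrier.* In case (iv), $|w(t)|\le Ce^{-ct^2}$, and $w(t)\to\alpha/(2\|f_t\|_2)$ locally uniformly.

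In cases (i)–(iii), define $t_0\in(0,\ell)$ by $\Lambda(t_0)=\log(\sqrt n\,\varepsilon_n)$. Explicitly,
$$t_0=\ell(1-\sqrt{r_n})\quad(r_n\le1/4),\qquad t_0=\ell\sqrt{1/2-r_n}=\sqrt{\log(n\varepsilon_n^2)}\quad(r_n\ge1/4).$$
Thus $t_0\to\infty$ and $t_0\le0.6\ell$. The offset $t_0-v/2$ is asymptotic to $x_n$ in (i), tends to $x$ in (ii), and tends to $-\infty$ in (iii).

We have $\Lambda'(t)=\min\{t,\ell-t\}\ge t/9$ on $[0,0.9\ell]$, and $\Lambda(t)-\Lambda(t_0)\ge c\ell^2$ on $[0.9\ell,t_*]$. Therefore
$$\frac{\Lambda(t)-\Lambda(t_0)}{t-t_0}\ge c\max\{t,t_0\}\qquad(0\le t\le t_*,\ t\ne t_0).$$
Put $t_0^\pm=t_0\pm t_0^{-1/2}$. By (3.1), $w(t)\ge e^{c\sqrt{t_0}}$ for $|t|\le t_0^-$, and $0\le w(t)\le e^{-c\sqrt{|t|}}$ for $|t|\ge t_0^+$. On the first set, the constraint $X\le w+g$ holds with probability tending to one, by (2.1). On the second set, $\|w\|\to0$. Since $w\ge0$, (1.3) and (2.2) give
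$$F_{\{|t|\ge t_0^-\}}(g)+o(1)\le\log\mathbb P\{X\le w+g\}\le F_{\{|t|\ge t_0^+\}}(g)+o(1).$$
By (2.4), each bound splits into a left and a right half, up to $o(1)$. We may therefore study one half, with barrier $g$, starting from a time $\tau_0=\tau(t_0)+o(1)$.

*The chains.* Apply Proposition 2.5 with the following data.

| Case | Nodes | Processes on the stretches |
|---|---|---|
| (i), (ii), each half | $\tau_0,\ \tau_*$ | $H$ |
| (iii), each half | $\tau_0,\ v/2,\ \tau_*$ | $G,\ H$ |
| (iv) | $-\tau_*,\ -v/2,\ 0,\ v/2,\ \tau_*$ | $H,\ G,\ G,\ H$ |

After enlarging $K$, condition (a) follows from (3.2), (3.6) and (3.7). The error $n^{-c}$ is harmless because all distances are $O(\ell)$. Condition (b) follows from the bounds on $g$ and $w$ above.

For (c), the covariance converges uniformly on bounded windows around each node, with these limits:

- At $\pm\tau_*$, the process is $H$ and the barrier is the limit of $g$.
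- At $\pm v/2$, the process is $Y$, run in the time $\tau$, and the barrier is zero.
- At $0$, the limiting constraint is $V\le\alpha/2$.
- At $\tau_0$, the barrier is zero. The process is $H$ in (i), $Y$ started at $x$ in (ii), and $G$ in (iii).

Lemma 2.2 gives convergence of the window probabilities when the barrier is capped at $R$. By (2.1), the cap changes a probability by at most $C(1+T)/R$. This proves (c). The limits $\mathsf p_i(T)$ are the same for $t_0^-$ and $t_0^+$.

Finally, a stretch of type $H$ has length $\log\{3\ell/(4x_n)\}+o(1)$ in (i). In the other cases its length is $\log\ell$ plus a convergent term. A stretch of type $G$ has length $\ell/2-t_0+o(1)$ in (iii) and $\ell/2+o(1)$ in (iv). Substituting these lengths and the exponents (1.2) into (2.7) gives the normalization $\pi_n$. □

## 4 The Refined Phase Diagram

This section proves Theorem 1.1. We return from white noise to the sample by a Lindeberg-type replacement, one dyadic block of ranks at a time. The relative errors are summable, so a fixed $m$ already gives a good approximation.

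The Poisson points are now random. Define
$$Q_m=\mathbb P\{X\le w+g\},\qquad Q_m^\pm=\mathbb P\{X\le w+g\pm m^{-1/6}\omega\}.$$

### 4.1 Stability of the truncated model

We need a lower bound on $Q_m$ so that additive errors can be made relative. We also need to control rare configurations that push the barrier far down.

**Lemma 4.1.** *Uniformly in $m\le m_n$ and $R\ge2$,*
$$\mathbb P\{X\le w+R\omega\text{ on }|t|\le2v/3\}\le R^C\pi_n,\tag{4.1}$$
$$Q_m\ge c\pi_n/m,\tag{4.2}$$
$$Q_m^+-Q_m^-\le Cm^{-1/12}Q_m.\tag{4.3}$$

*Proof.* For a large constant $C_1$, the possibly empty set $J=\{|\tau|\le\tau_*-2\log R-C_1\}$ lies in $\{|t|\le2v/3\}$. On this set, $\|R\omega\|\le C$. By (2.2), the left side of (4.1) is at most $C\,\mathbb P\{X\le w\text{ on }J\}$. The complement of $J$ has length $O(\log R)$. By (1.3) and (2.1), restoring the constraint there costs a factor of at most $R^C$. Now (3.12) proves (4.1).

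By (1.8), with probability at least $c/m$ both Poisson processes satisfy $\Pi_\pm(y)\le y$ on $[0,m]$. On this event the $i$th point $y_i$ of either process is at least $i$. Lemma 3.2 then gives $\chi_t^\pm(y_i)\le\int_{i-1}^i\chi_t^\pm\,dy$, so $g\ge0$. Independence and (3.12) prove (4.2).

For (4.3), condition on $g$ and put $L=m^{1/12}$. If $w+g\ge-L$ everywhere, then (2.2) bounds the ratio of the two conditional probabilities by $\exp(CLm^{-1/6})\le1+Cm^{-1/12}$.

Otherwise, choose $t'$ with $(w+g)(t')<-L$. The event defining $Q_m^+$ then forces $X_{t'}\le1-L$. By (3.11), it also forces the event in (4.1) with $R=Cm$. Apply (2.3) given the latter event, whose barrier is at least $-C$. Markov's inequality shows that both events occur with probability at most $Cm^Ce^{-L}\pi_n\le Cm^{-2}\pi_n$.

Averaging over $g$ gives $Q_m^+-Q_m^-\le Cm^{-1/12}Q_m+Cm^{-2}\pi_n$. The last term is absorbed by (4.2). □

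### 4.2 Returning to the sample

Consecutive models differ on a single block, where the KMT coupling applies.

**Lemma 4.2.** *There is a constant $m_0$ such that, uniformly over powers of two in $[m_0,m_n]$,*
$$\tilde p_n(\varepsilon_n)=Q_m\{1+O(m^{-1/12})\}.$$

*Proof.* We first compare $Q_{m/2}$ with $Q_m$. Use the same Poisson points on $(0,m/2]$ and the same Brownian increments on $[m,n/2]$. On $(m/2,m]$, couple the increments of $\Pi_\pm$ and $W_\pm$ by (1.7), independently of the rest. Let $\mathcal D$ be the larger of the two coupling errors. Then $(\mathcal D,g)$ is independent of $X$.

Mark the objects of the model $m/2$ by primes. The definitions give
$$\frac{\sigma'}\sigma(X'^\circ-g'-w')-(X^\circ-g-w)=\sum_\pm\int_{m/2}^m\chi_t^\pm\,(dW_\pm-d\Pi_\pm+dy).$$
By integration by parts and (3.8), the right side is at most $C\mathcal Dm^{-2/5}\omega$ in absolute value. Also $\sigma'/\sigma\le\ell^C$ by (3.1), and $\ell^Cn^{-c}\le m^{-2/5}\omega$. So, outside a negligible event,
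$$\Big|\frac{\sigma'}\sigma(X'-g'-w')-(X-g-w)\Big|\le C(1+\mathcal D)m^{-2/5}\omega.\tag{4.4}$$

If $\mathcal D\le m^{1/5}$ and $m\ge m_0$, this error is at most $m^{-1/6}\omega$. The event defining $Q_{m/2}$ then lies between those defining $Q_m^-$ and $Q_m^+$.

For arbitrary $\mathcal D$, (3.11) and (4.4) show that each of these three events implies the event in (4.1) with $R=C(m+\mathcal D)$. By independence and (1.7), their contributions from $\{\mathcal D>m^{1/5}\}$ are at most
$$C\pi_n\,\mathbb E\big[(m+\mathcal D)^C;\,\mathcal D>m^{1/5}\big]\le Cm^{-2}\pi_n.$$
Negligible events satisfy the same bound, because $m\le m_n$. Hence $Q_{m/2}$ lies within $Cm^{-2}\pi_n$ of $[Q_m^-,Q_m^+]$. By (4.2) and (4.3),
$$Q_{m/2}=Q_m\{1+O(m^{-1/12})\}.\tag{4.5}$$

It remains to compare the sample with the model $m=m_n$. Extend $(Z_i)$ to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n$. In the coordinate $y$, the positive and negative points among $Z_1,\dots,Z_{n'}$ form independent unit-rate processes $\Pi_\pm$ on $(0,n/2]$. Since $\int f_t\phi=0$,
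$$n^{-1/2}\sum_{i\le n'}e_t(Z_i)=-g(t)+\sum_\pm\int_m^{n/2}\chi_t^\pm\,(d\Pi_\pm-dy).$$
Apply (1.7) on $[m,n/2]$ and integrate by parts using (3.8). Outside a negligible event, the last sum differs from $X_t$ by at most $C(\log n)m^{-2/5}\omega=o(m^{-1/6})\,\omega$.

We now change $n'$ to $n$. Outside a negligible event, $|n'-n|\le n^{3/5}$ and all the added or removed points lie in $[-v,v]$. Given such an $n'$, consider the sum of $n^{-1/2}e_t(Z_i)\mathbf 1_{|Z_i|\le v}$ over these indices. Its centered part and the $\tau$-derivative of that part have second moments at most $Cn^{-2/5}$, by (3.4). The Sobolev inequality on unit intervals bounds the expected squared supremum of the centered part by $C\ell n^{-2/5}$.

The mean is at most $n^{1/10}|\int_{-v}^ve_t\phi|$ in absolute value. For $|t|\le2v/3$, the integral equals $-n^{-1/2}\sum_\pm\int_0^m\chi_t^\pm\,dy$, which is $O(mn^{-1/2})$ by (3.9). For larger $|t|$, we have $\int|f_t|\phi\le C$ and, by (3.1), $\sigma(t)\ge n^{1/3}$. So changing $n'$ to $n$ moves the field by at most $n^{-c}$, outside a negligible event.

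Altogether, $Q_{m_n}^--n^{-c}\le\tilde p_n(\varepsilon_n)\le Q_{m_n}^++n^{-c}$. Lemma 4.1 gives the assertion for $m=m_n$. Multiplying the estimates (4.5) over powers of two gives it for all $m\ge m_0$, once $m_0$ is large. □

*Proof of Theorem 1.1.* Fix $m$. The law of the Poisson points in $(0,m]$ does not depend on $n$. Conditionally on these points, $\mathbb P\{X\le w+g\}/\pi_n$ has a positive limit by Proposition 3.3. The ratio is at most $(Cm)^C$, by (3.11) and (4.1). Dominated convergence shows that $Q_m/\pi_n$ has a limit in $(0,\infty)$.

By Lemma 4.2, the upper and lower limits of $\tilde p_n(\varepsilon_n)/\pi_n$ are positive and finite, and their ratio is $1+O(m^{-1/12})$. Letting $m\to\infty$ gives
$$\lim_{n\to\infty}\frac{\tilde p_n(\varepsilon_n)}{\pi_n}=\lim_{m\to\infty}\lim_{n\to\infty}\frac{Q_m}{\pi_n}\in(0,\infty).\tag{4.6}$$

Two sequences in the same case, with the same $x$ or $\alpha$ where relevant, can be interlaced along even and odd $n$. The limit therefore depends only on the case and on that parameter. This defines $A$, $\Psi(x)$, $B$ and $\Xi(\alpha)$.

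Finally, consider the sequences $\varepsilon_n^\pm$ of Lemma 1.4. In (i)–(iii) we have $\varepsilon_n^\pm/\varepsilon_n\to1$, and in (iv) we have $\sqrt n\,\varepsilon_n^\pm\to\alpha$. They belong to the same case as $\varepsilon_n$, with the same parameter and an equivalent $\pi_n$. Lemma 1.4 transfers (4.6) to $p_n(\varepsilon_n)$. □

## 5 Endpoint Behavior and Transition Profiles

This section proves Propositions 1.2 and 1.3. The first uses the fact that Theorem 1.1 holds along arbitrary sequences. The second uses the product structure in (2.7).

### 5.1 Matching the regimes

*Proof of Proposition 1.2.* Let $0<r^{(j)}<1/4$ with $r^{(j)}\to1/4$. By (1.1), we can choose $j(n)\uparrow\infty$, taking every value and growing so slowly that $r_n=r^{(j(n))}$ satisfies
$$p_n(n^{-r_n})/p(r_n)\to1,\qquad x_n\to\infty.$$
Theorem 1.1(i) then gives $p(r^{(j)})\sim A(1/4-r^{(j)})^{3/8}$, which proves the first assertion.

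For the second assertion, pass to a subsequence with $r_n\to r\in[0,1/4]$. If $r<1/4$, use (1.1) and the continuity and positivity of $p$. If $r=1/4$, use Theorem 1.1(i) and the first assertion.

The same slow diagonal applies to case (ii), with $r_n=1/4-x^{(j(n))}/\ell$. If $x^{(j)}\to x$, the diagonal sequence is again in case (ii), which proves continuity of $\Psi$. If $x^{(j)}\to+\infty$, it is in case (i), which gives $\Psi(x)\sim Ax^{3/8}$. If $x^{(j)}\to-\infty$, it is in case (iii). For fixed $x$ we have $\sqrt{\log(n\varepsilon_n^2)}-\ell/2\to x$, so $\Psi(x)\sim Be^{2bx}$ as $x\to-\infty$.

Finally, take $\varepsilon_n=\alpha^{(j(n))}/\sqrt n$. Convergent sequences $\alpha^{(j)}$ give continuity of $\Xi$. Sequences tending to $+\infty$ lead to case (iii), with $\log(n\varepsilon_n^2)=2\log\alpha^{(j(n))}$, and give the last formula. □

### 5.2 The Gaussian profiles

*Proof of Proposition 1.3.* Fix $m$ and the Poisson points. Let $\mathsf p_\pm(T)$ be the window limits at $\pm\tau_*$ in the proof of Proposition 3.3. They are the same in all four cases.

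In case (i), the window limit at $\tau_0$ is asymptotic to $C_He^{-3T/16}$. By (2.7), the limits
$$\mathcal E_\pm=(4/3)^{3/16}\lim_{T\to\infty}e^{3T/16}\mathsf p_\pm(T)$$
exist in $(0,\infty)$, and the limit in Proposition 3.3 is $\mathcal E_+\mathcal E_-$.

Now insert the window limits of the other cases into (2.7). The limits in Proposition 3.3 for (ii), (iii) and (iv) are $\mathcal E_+\mathcal E_-$ multiplied by $h(x)^2$, $h_*^2$ and $h_*^2h_0(\alpha)$ respectively, where
$$h(x)=C_H^{-1}\lim_{s\to\infty}s^{3/16}\,\mathbb P\{Y\le0\text{ on }[x,s]\},$$
$$h_*=C_H^{-1}\lim_{T\to\infty}e^{(b+3/16)T}\,\mathbb P\{Y\le0\text{ on }[-T,e^T-1]\},$$
$$h_0(\alpha)=C_G^{-2}\lim_{T\to\infty}e^{2bT}\,\mathbb P\{V\le\alpha/2\text{ on }[-T,T]\}.$$
Taken in this order, each limit exists because the other factors in (2.7) have positive finite limits.

These three factors depend neither on $m$ nor on the Poisson points. They pass unchanged through the average over the points and through (4.6). Thus
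$$\Psi(x)=Ah(x)^2,\qquad B=Ah_*^2,\qquad\Xi(\alpha)=Bh_0(\alpha).$$
Corollary 2.4 turns the first and third identities into the stated formulas. □
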